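# Learning Read-Once Formulas over Different Bases from Quantum Examples under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial time quantum algorithm that learns read-once formulas from quantum examples alone, under any product distribution. The gates may be any mixture of symmetric gates, threshold gates with arbitrary real weights, and arbitrary gates of fan-in $O(\log n)$. The tree is unknown, its depth is unrestricted, and no membership or equivalence queries are made. Learning is approximate, and the hypothesis is a classical circuit that need not be read-once.

The main step works over every basis. It finds a binary tree on the variables such that the target has approximate rank at most $2r+3$ across every cut of the tree, where $r$ bounds the approximate rank of a single gate across every partition of its inputs. If local pseudorandom generators of every polynomial stretch exist, the same class cannot be learned in polynomial time from classical examples.

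## 1 Introduction

A formula is read-once if no variable labels two of its leaves. Hellerstein and Karpinski [HK 90], continuing [AHK 93], asked how the complexity of learning such formulas depends on the basis. They gave a membership query algorithm for the threshold basis, and showed that membership queries do not suffice for exact learning over (AND, XOR). Bshouty, Hancock and Hellerstein [BHH 95] later handled all symmetric gates and all gates of constant fan-in, using membership and equivalence queries. Hancock, Golea and Marchand [HGM 94] handled weighted threshold gates, using membership queries and random examples.

All these learners choose inputs of the target. Less is known for a learner that only receives examples. Schapire [S 94] learns read-once formulas over (AND, OR, NOT) under product distributions. But a formula with one parity gate and one majority gate is already the candidate hard function of [BFKL 93].

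Bshouty and Jackson [BJ 99] introduced *quantum examples*, which are superpositions of random labelled examples and give the learner no control over the input. They showed that uniform quantum examples suffice for DNF. We prove that quantum examples, under any product distribution, suffice to learn in polynomial time the read-once formulas built from any mixture of

1. symmetric gates of any fan-in, including NOT and XOR,
2. threshold gates of any fan-in with arbitrary real weights,
3. arbitrary gates of fan-in $O(\log n)$, and
4. gates computed by decision trees of polynomial size.

To our knowledge, no polynomial time algorithm using only examples, classical or quantum, has been published even for (AND, XOR) under the uniform distribution. The four kinds of gate have one property in common: across every partition of its inputs, the gate is close to a matrix of low rank. Theorem 2 needs only this property, and its running time is polynomial in the rank.

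The closest earlier work concerns quantum states. A state of low rank across the cuts of a *given* path or tree can be learned efficiently [C+ 10], [CMS 26], and [ADGO 25] notes the application to boolean functions. Our problem is to find the tree. Cohen [C 26] recovers the tree of a tensor network from polynomially many copies under a gap condition. Read-once formulas need not have a gap, and we assume none. Bouland, Giurgică-Tiron and Wright [BGW 24] efficiently find the cuts across which a state has rank one. A subformula in general gives a cut of rank two.

Our subroutine Findcuts is the method of [BGW 24], analysed without a gap promise, and our subroutine Fit is standard tomography. The new part lies between them: the closed sets of Section 3.2, Lemmas 3–5, and the procedure Split. Building a decomposition from closures of pairs is an idea from the theory of exact decompositions [M 85].

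## 2 Preliminaries

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of variables. Gates and formulas take values $\pm1$. The target $f$ is a read-once formula, which may omit some variables. If $f_v$ is the subformula at a node $v$, then

$$f=c+c'f_v, \tag{1}$$

where $c,c'$ depend only on variables outside $f_v$, and $|c'|\le1$. A *sibling set* is the union of the variable sets of some children of one gate. A *cluster* of a rooted tree is the set of leaves below a node.

**Functions and states.** Let $D$ be the product distribution on $\{0,1\}^n$ with $\Pr[x_i=1]=p_i$. A quantum example is the state

$$\sum_x\sqrt{D(x)}\,|x\rangle\,|(1-f(x))/2\rangle .$$

Measuring it gives a classical example. Until the proof of Theorem 2, we assume that $D$ is known and that $0<p_i<1$. We treat real arithmetic and one- and two-qubit gates as exact; polynomially many bits of precision suffice.

Let $L(A)$ be the space of real functions of the variables in $A$, with inner product $\mathbf E_D[gh]$. Then $L(V)=L(A)\otimes L(V-A)$. We identify $g\in L(V)$ with the vector $\sum_x\sqrt{D(x)}g(x)|x\rangle$. Applying a Hadamard gate to the label of an example and measuring the label leaves the state $f$ with probability $1/2$.

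Let $E_A$ average over the variables in $A$, and put $Q_A=I-E_A$. We abbreviate $Q_{\{i\}}$ and $Q_{\{i,j\}}$ to $Q_i$ and $Q_{ij}$. The operator $E_A$ is a product of known one-qubit projections. So one measurement turns $f$ into $Q_Af/\|Q_Af\|$ with probability $\|Q_Af\|^2$. Since these projections commute,

$$\|Q_Ag\|^2\le\sum_{i\in A}\|Q_ig\|^2. \tag{2}$$

**Rank.** A function has *rank at most $k$ across $A$* if it is a sum of $k$ products $a\otimes b$ with $a\in L(A)$ and $b\in L(V-A)$. Let $d_k(g,A)$ be the distance from $g$ to the set of such functions. Let $\rho_A(g)$ be the partial trace of $|g\rangle\langle g|$ over $V-A$. We use the following standard facts.

- **(F1)** $d_k(g,A)=d_k(g,V-A)$, and $|d_k(g,A)-d_k(g',A)|\le\|g-g'\|$.
- **(F2)** $d_k(g,A)^2$ is the sum of all but the $k$ largest eigenvalues of $\rho_A(g)$. It does not increase when an orthogonal projection on $L(A)$ is applied to $g$.
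- **(F3)** If $A-Z=A'-Z$, then $d_k(E_Zg,A')\le d_k(g,A)$. (Apply $E_Z$ to a best approximation.)
- **(F4)** Unit vectors $g,g'$ have trace distance $\sqrt{1-\langle g,g'\rangle^2}$. Partial traces do not increase trace distance. If $\rho,\rho'$ have trace distance $t$, then $|\langle b|\rho-\rho'|b\rangle|\le t$ for every unit vector $b$, so their largest eigenvalues differ by at most $t$.

**Definition:** A gate $g$ has *$\xi$-rank at most $r$* if, for every product distribution on its inputs and every set $S$ of its inputs, some real function $\tilde g$ of rank at most $r$ across $S$ satisfies $\mathbf E(g-\tilde g)^2\le\xi$. We always take $r\ge1$.

## 3 Learning Read-Once Formulas from Quantum Examples

### 3.1 Findcuts

This procedure receives copies of a unit vector $\varphi\in L(V)$ and outputs a partition of $V$.

**Findcuts**$(\varphi,\sigma,\beta)$

1. Put $\theta:=\sigma^2/(32n^4)$ and $m:=\lceil(n+\ln(1/\beta))/\theta\rceil$.
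2. Repeat $m$ times: take two copies of $\varphi$. For each $i$, measure the operator that swaps their $i$th qubits. Record the set $Y$ of indices with outcome $-1$.
3. The sets $A$ such that $|A\cap Y|$ is even for every recorded $Y$ form a vector space over GF(2). Compute a basis $A_1,\dots,A_s$.
4. Output the partition in which two variables share a block iff no $A_t$ separates them.

### 3.2 The basic subroutine

Given an accuracy $0<\mu<1$, put

$$\tau=\frac{\mu^2}{3n},\qquad \kappa=\frac{\tau}{8n^2},\qquad \sigma=\kappa\sqrt\tau .$$

**Pairs**$^f(\mu)$

1. Estimate every $\|Q_if\|^2$ to within $\tau$. Let $H$ be the set of variables whose estimate is at least $2\tau$.
2. For each pair of distinct $i,j\in H$, let
$$\Pi_{ij}:=\mathrm{Findcuts}\big(Q_{ij}f/\|Q_{ij}f\|,\ \sigma,\ 1/(30n^2)\big).$$

Call $A\subseteq V$ *saturated* if, for all distinct $i,j\in A\cap H$, it is a union of blocks of $\Pi_{ij}$. Call $N\subseteq H$ *closed* if $N=A\cap H$ for some saturated $A$.

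The set $H$ is closed, and intersections of closed sets are closed. Hence distinct $i,j\in H$ lie in a least closed set, which we denote $[i,j]$. To compute it, start with $\{i,j\}$, add whole blocks as long as saturation requires, and intersect with $H$.

A *chain* is a union $N_1\cup\dots\cup N_t$, $t\ge1$, of closed sets of size at least two, in which each set after the first meets the union of the earlier sets but is not contained in it. Thus $t\le n$.

For a closed set $N$ with $|N|\ge2$, let $G_N$ be the graph on $N$ in which distinct $i,j$ are adjacent iff $[i,j]\ne N$.

### 3.3 Outline of the algorithm

If $i$ and $j$ occur in the subformula $f_v$, then $Q_{ij}$ removes the term $c$ from (1) and leaves a product. Findcuts never misses an exact product cut, so every subformula gives a closed set.

There may be other closed sets, and they may cross subformulas. This happens when adjacent gates are nearly collapsible, or when an input is nearly constant. We do not try to recognize the true subformulas. We show instead that every chain behaves approximately like a subformula.

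The procedure Split then builds a binary tree whose nontrivial clusters are chains, differences of two chains, or intersections of a closed set with a sibling set. Each cluster has such a description regardless of its depth, so errors do not compound during the recursion. Finally, Fit learns $f$ along this tree.

### 3.4 Lemmas

**Lemma 1** *For all $g\in L(V)$ and $A,B\subseteq V$, both $d_k(g,A\cap B)$ and $d_k(g,A\cup B)$ are at most $d_k(g,B)+2d_1(g,A)$.*

*Proof:* First let $g=a\otimes b$, with $a\in L(A)$ and $b\in L(V-A)$ a unit vector. Let $\Delta$ be the distance in $L(A)$ from $a$ to the functions of rank at most $k$ across $A\cap B$. Tensoring a best approximation with $b$ shows that $d_k(g,A\cap B)\le\Delta$.

Let $\tilde g$ have rank at most $k$ across $B$. For each assignment $z$ to $V-A$, the function $\tilde g(\cdot,z)\in L(A)$ has rank at most $k$ across $A\cap B$. Therefore

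$$\|g-\tilde g\|^2=\mathbf E_z\|b(z)a-\tilde g(\cdot,z)\|^2\ge\mathbf E_z\,b(z)^2\Delta^2=\Delta^2 .$$

So $d_k(g,A\cap B)\le d_k(g,B)$ in this case. For general $g$, pass to a nearest product across $A$ and use (F1) twice. The statement about unions follows by taking complements. ∎

**Lemma 2** *(a) If $\varphi$ has rank one across $A$, then $A$ is a union of blocks of* Findcuts$(\varphi,\sigma,\beta)$.

*(b) With probability at least $1-\beta$, every union $A$ of blocks satisfies $d_1(\varphi,A)\le\sigma$.*

*Proof:* The measured swaps commute. Their product over $i\in A$ swaps the $A$-parts of the two copies, and has expectation $\operatorname{Tr}\rho_A(\varphi)^2$. So $|A\cap Y|$ is odd with probability

$$q(A)=\big(1-\operatorname{Tr}\rho_A(\varphi)^2\big)/2 .$$

If $\varphi$ has rank one across $A$, then $q(A)=0$. Then $A$ is a symmetric difference of basis sets, which proves (a).

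The largest eigenvalue of a state $\rho$ is at least $\operatorname{Tr}\rho^2$, so $d_1(\varphi,A)^2\le2q(A)$. The probability that some $A$ with $q(A)>\theta$ passes all $m$ tests is at most $2^ne^{-m\theta}\le\beta$. If none does, every basis set has $d_1\le\sqrt{2\theta}=\sigma/(4n^2)$.

A block is an intersection of at most $n$ basis sets or complements of basis sets. By Lemma 1 it has $d_1\le\sigma/(2n)$. By Lemma 1 again, a union of at most $n$ blocks has $d_1\le\sigma$. ∎

Call a run of Pairs *good* if all its estimates have the required accuracy and all its partitions satisfy the conclusion of Lemma 2(b). Lemmas 3–6 assume a good run. In particular, $\|Q_if\|^2\ge\tau$ for $i\in H$, and $\|Q_if\|^2\le3\tau$ for $i\notin H$.

Put $Z=V-H$ and $F=E_Zf$. By (2),

$$\|f-F\|^2\le3n\tau=\mu^2. \tag{3}$$

**Lemma 3** *Let $N$ be closed with $|N|\ge2$. Every union of components of $G_N$ has the form $N\cap U$ for a sibling set $U$.*

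*Proof:* Let $C$ be the variable set of a subformula $f_v$. For distinct $i,j\in C\cap H$, equation (1) gives $Q_{ij}f=c'\,Q_{ij}f_v$, which has rank one across $C$. By Lemma 2(a), $C$ is saturated. Hence $[i,j]\subseteq C$.

All variables of $H$ occur in the formula. Consider the lowest gate above all of $N$, and let $C_1,\dots,C_m$ be the variable sets of its children. No $C_t$ contains $N$. So any two variables of $N\cap C_t$ are adjacent in $G_N$, and each component is a union of sets $N\cap C_t$. ∎

**Lemma 4** *Every chain $M$ satisfies $d_1(Q_MF,M)\le\mu$.*

*Proof:* Write $M=N_1\cup\dots\cup N_t$ as in the definition. Choose saturated sets $A_s$ with $A_s\cap H=N_s$. Put $B_s=A_1\cup\dots\cup A_s$ and $B=B_t$. For $i\in H$ put $\varphi_i=Q_if/\|Q_if\|$.

*Claim 1: If $i,j\in N_s$ are distinct, then $d_1(\varphi_i,A_s)\le\kappa$, and the reduced states of $\varphi_i$ and $\varphi_j$ on $V-A_s$ have trace distance at most $2\kappa$.*

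The set $A_s$ is a union of blocks of $\Pi_{ij}$, and $\|Q_{ij}f\|\le1$. So $\|Q_{ij}f-a\otimes b\|\le\sigma$ for some $a\in L(A_s)$ and some unit $b\in L(V-A_s)$. Apply $Q_i$, use $Q_iQ_{ij}=Q_i$, and divide by $\|Q_if\|\ge\sqrt\tau$. We find that $\varphi_i$ is within distance $\kappa$ of the subspace $L(A_s)\otimes b$. This gives the first assertion.

By (F4), $\varphi_i$ is within trace distance $\kappa$ of its normalized projection on that subspace. Its reduced state on $V-A_s$ is therefore within $\kappa$ of $|b\rangle\langle b|$. The same holds for $\varphi_j$ with the same $b$, and Claim 1 follows.

*Claim 2: If $i,j\in B_s\cap H$ and $C\supseteq B_s$, then the reduced states of $\varphi_i$ and $\varphi_j$ on $V-C$ have trace distance at most $2n\kappa$. Consequently $d_1(\varphi_i,C)^2$ and $d_1(\varphi_j,C)^2$ differ by at most $2n\kappa$.*

We can pass from $i$ to $j$ in at most $s$ steps, each inside one of $N_1,\dots,N_s$. Apply Claim 1 to each step and trace out the rest of $C$. The second assertion follows from (F1), (F2) and (F4).

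Now fix $i\in N_1$ and put $e_s=d_1(\varphi_i,B_s)^2$. Claim 1 gives $e_1\le\kappa^2$. For $s<t$ choose $j\in N_{s+1}\cap B_s$. Lemma 1 and Claim 1 give

$$d_1(\varphi_j,B_{s+1})\le d_1(\varphi_j,B_s)+2\kappa .$$

Both distances are at most 1, so the square increases by at most $4\kappa$. Applying Claim 2 with $C=B_s$ and with $C=B_{s+1}$, we obtain

$$e_{s+1}\le e_s+4n\kappa+4\kappa\le e_s+8n\kappa .$$

Hence $e_t\le\kappa^2+8n(n-1)\kappa$.

Let $b$ be a top unit eigenvector of $\rho_{V-B}(\varphi_i)$. By Claim 2, every $j\in M$ satisfies

$$\langle b|\rho_{V-B}(\varphi_j)|b\rangle\ge1-e_t-2n\kappa\ge1-8n^2\kappa=1-\tau .$$

Let $P$ project onto the orthogonal complement of $L(B)\otimes b$. Then $\|PQ_jf\|^2\le\tau$ for $j\in M$. For $j\in B-H$ we have $\|PQ_jf\|^2\le\|Q_jf\|^2\le3\tau$. Since $P$ commutes with $Q_j$ for $j\in B$, inequality (2) gives

$$\|PQ_Bf\|^2\le\sum_{j\in B}\|PQ_jf\|^2\le3n\tau=\mu^2 .$$

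The function $(I-P)Q_Bf$ has rank at most one across $B$, so $d_1(Q_Bf,B)\le\mu$. Finally, $E_ZQ_Bf=Q_MF$ and $B-Z=M$, so (F3) completes the proof. ∎

**Lemma 5** *Suppose every gate of $f$ has $\mu^2$-rank at most $r$. Let $M$ be a chain, $N$ a closed set with $|N|\ge2$, and $U$ a sibling set. Then*

$$d_2(F,M)\le\mu,\qquad d_5(F,N-M)\le3\mu,\qquad d_{2r+3}(F,N\cap U)\le3\mu .$$

*Proof:* We have $F=E_MF+Q_MF$, and $E_MF$ has rank at most one across $M$. So the first bound follows from Lemma 4.

Next we show that for all $B$ and $k$,

$$d_{2k+1}(F,N\cap B)\le d_k(F,B)+2\mu. \tag{4}$$

If $g$ has rank at most $k$ across $B$, then so does $E_Ng$, and hence $Q_Ng$ has rank at most $2k$. It follows that $d_{2k}(Q_NF,B)\le d_k(F,B)$. Since $N$ is a chain, Lemmas 1 and 4 give

$$d_{2k}(Q_NF,N\cap B)\le d_k(F,B)+2\mu .$$

The remaining term $E_NF$ has rank at most one across $N\cap B$. This proves (4). Taking $B=V-M$ and $k=2$ gives the second bound.

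For the third, let $U$ come from a set $S$ of children of the gate $g$ at $v$. The children depend on disjoint variables, so their values have a product distribution. In (1), replace $g$ by an approximation of rank at most $r$ across $S$, with mean square error at most $\mu^2$ under that distribution. The result has rank at most $r+1$ across $U$ and is within $\mu$ of $f$. By (F3), $d_{r+1}(F,U)\le\mu$. Now apply (4). ∎

### 3.5 Split and Fit

Split is a classical procedure. Its arguments are a closed set $N$ with $|N|\ge2$, and a set $M$ that is either empty or a chain meeting $N$. The set $W=N-M$ must be nonempty. It outputs a binary tree with leaf set $W$. To *join* two trees is to make them the children of a new root.

**Split**$(N,M)$

1. If $G_N$ has an edge $ij$ with $i\in M$ and $j\in W$, put $N':=[i,j]$.

   (a) If $W\subseteq N'$, return Split$(N',M)$.

   (b) Otherwise return the join of Split$(N',M)$ and Split$(N,M\cup N')$.

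2. If there is no such edge, $W$ is a union of components of $G_N$. Build a tree $T_K$ for each component $K\subseteq W$. If $|K|=1$, it is a leaf. Otherwise:

   (a) Pick an edge $ij$ in $K$. Put $M':=[i,j]$ and $T_K:=$ Split$(M',\emptyset)$.

   (b) While $M'\ne K$, pick an edge $ij$ with $i\in M'$ and $j\in K-M'$. Replace $T_K$ by its join with Split$([i,j],M')$, and then put $M':=M'\cup[i,j]$.

3. Join the trees $T_K$ in any order and return the result.

**Lemma 6** *Let $|H|\ge2$. Then* Split$(H,\emptyset)$ *runs in time polynomial in $n$ and outputs a binary tree with leaf set $H$. If all gates of $f$ have $\mu^2$-rank at most $r$, then every cluster $A$ satisfies $d_{2r+3}(F,A)\le3\mu$.*

*Proof:* Let $ij$ be an edge in a component $K$ of $G_N$. Then $[i,j]$ is a proper subset of $N$. For $l\in[i,j]-\{i\}$ we have $[i,l]\subseteq[i,j]$, so $l$ is adjacent to $i$. Hence $[i,j]\subseteq K$. In step 2, therefore, $M'$ is always a chain inside $K$, and it grows until it equals $K$. In step 1, $M\cup N'$ is a chain, because $i\in N'\cap M$ and $j\in N'-M$. So all recursive calls have legal arguments.

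The sets $W$ of the calls made directly by one call, together with the leaves it creates, partition its own set $W$. In a recursive call neither $|N|$ nor $|W|$ increases, and one of them decreases. The recursion thus has depth at most $2n$, with at most $n$ calls at each depth. This proves the first assertion.

A join in step 1 creates the cluster $N-M$, where $M$ is a chain. A join in step 2 creates a chain. A join in step 3 creates a union of components of $G_N$, which by Lemma 3 is $N\cap U$ for a sibling set $U$. Lemma 5 covers all three cases. Across a single variable, every function has rank at most two. ∎

The procedure Fit receives a binary tree $T$ with leaf set $V$, an integer $R\ge2$, and $\delta>0$. For each cluster $A$ it computes a subspace $S_A\subseteq L(A)$ of dimension at most $R$, with an orthonormal basis.

**Fit**$^f(T,R,\delta)$

1. For each leaf $A$, put $S_A:=L(A)$.
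2. From the leaves upward, for each cluster $A$ with children $B$ and $C$:

   (a) Let $\Gamma$ be the compression of $\rho_A(f)$ to $S_B\otimes S_C$. Compute a real symmetric estimate $\hat\Gamma$ within $\delta^2/(2R)$ of $\Gamma$ in operator norm.

   (b) Let $S_A$ be spanned by the top $R$ eigenvectors of $\hat\Gamma$, or by all of them if there are fewer. At the root, keep only the top eigenvector $g$.

3. Output $h=\operatorname{sign}(g)$, where $\operatorname{sign}(0)=1$.

**Lemma 7** *Fit can be implemented in time polynomial in $n$, $R$ and $1/\delta$, and $h$ can be evaluated classically in polynomial time. If $d_R(f,A)\le\delta$ for every cluster $A$, then with probability at least $19/20$ one of $h$ and $-h$ has error at most $2n\delta^2$.*

*Proof:* Each basis function of $S_A$ is stored as a linear combination of products of basis functions of $S_B$ and $S_C$. So all basis functions can be evaluated at a point in $O(nR^3)$ operations.

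The same coefficients define isometries on $O(\log R)$ qubits. Applying them from the top down prepares any given unit vector $w\in S_B\otimes S_C$ with $\mathrm{poly}(n,R)$ gates. A swap test between $w$ and the $A$-part of $f$ accepts with probability $(1+\langle w|\Gamma|w\rangle)/2$. Let $w$ range over the basis vectors and the normalized sums of two basis vectors. Since $\Gamma$ is real and symmetric, these probabilities determine its at most $R^4$ entries. Polynomially many tests thus make all the estimates $\hat\Gamma$ accurate with probability at least $19/20$.

Let $P_A$ project onto $S_A\otimes L(V-A)$, and put $\ell_A=1-\|P_Af\|^2$. At a leaf, $\ell_A=0$. At an inner node let $P=P_BP_C$. The two factors commute, so $1-\|Pf\|^2\le\ell_B+\ell_C$.

We have $\Gamma=\rho_A(Pf)$. By (F2), its top $R$ eigenvalues sum to at least $\|Pf\|^2-\delta^2$. At the root $\Gamma$ has rank at most one, so its top eigenvalue suffices. The traces of $\Gamma$ and $\hat\Gamma$ on any subspace of dimension at most $R$ differ by at most $\delta^2/2$. Hence $\|P_Af\|^2\ge\|Pf\|^2-2\delta^2$, and

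$$\ell_A\le\ell_B+\ell_C+2\delta^2 .$$

Summing over inner nodes gives $\|f-\gamma g\|^2=\ell_V\le2n\delta^2$, where $\gamma=\langle f,g\rangle$. Wherever $\operatorname{sign}(\gamma)h$ differs from $f$, we have $|f-\gamma g|\ge1$. This proves the error bound. ∎

## 4 The Algorithm

**Findtree**$^f(\mu)$

1. Run Pairs$^f(\mu)$.
2. If $|H|\le1$, return any binary tree with leaf set $V$.
3. Put $T:=$ Split$(H,\emptyset)$.
4. Join the variables of $V-H$ to $T$ one at a time, and return $T$.

**Learn**$^f(r,\varepsilon)$

1. Put $\mu:=\sqrt{\varepsilon/(64n)}$ and $T:=$ Findtree$^f(\mu)$.
2. Put $h:=$ Fit$^f(T,\,2r+3,\,4\mu)$.
3. Draw a sufficiently large constant number of classical examples. Output whichever of $h$ and $-h$ agrees with more of them.

## 5 Correctness and Complexity

The first theorem holds over every basis. Findtree is told nothing about the gates, and its running time does not depend on them.

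**Theorem 1** *Let $D$ be a known product distribution with $0<p_i<1$, and let $0<\mu<1$. Let $f$ be a read-once formula whose gates have $\mu^2$-rank at most $r$. From quantum examples, in time polynomial in $n$ and $1/\mu$, Findtree outputs with probability at least $9/10$ a binary tree with leaf set $V$ such that*

$$d_{2r+3}(f,A)\le4\mu\quad\text{for every cluster }A .$$

*Proof:* Polynomially many measurements make all estimates in step 1 of Pairs accurate, except with probability $1/30$. Then $\|Q_{ij}f\|^2\ge\tau$ for $i,j\in H$, so each copy needed by Findcuts costs at most $2/\tau$ examples in expectation. We stop if the total exceeds 30 times the resulting bound, which happens with probability at most $1/30$. By Lemma 2, the calls to Findcuts fail with total probability at most $1/30$. So the run is good with probability at least $9/10$, and the time is polynomial.

In a good run, Lemma 6 gives $d_{2r+3}(F,A)\le3\mu$ for the clusters made by Split. Every other cluster contains $H$ or is disjoint from $H$, and $F$ has rank at most one across it. The theorem follows from (3) and (F1). ∎

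**Theorem 2** *Let $D$ be any product distribution, not known to the learner, and let $0<\varepsilon\le1/4$. Let $f$ be a read-once formula on $n$ variables whose gates have $\varepsilon/(64n)$-rank at most $r$. There is a quantum algorithm that, given $n$, $r$, $\varepsilon$ and quantum examples, runs in time polynomial in $n$, $r$ and $1/\varepsilon$. With probability at least $2/3$, it outputs a classical circuit $h$ with $\Pr_D[h\ne f]\le\varepsilon$.*

*Proof:* First let $D$ be known, with $0<p_i<1$. By Theorem 1 and Lemma 7, except with probability $3/20$, one of the two candidates in step 3 of Learn has error at most $2n(4\mu)^2=\varepsilon/2$. The other then has error at least $7/8$, so step 3 chooses correctly except with probability $1/20$. Thus Learn succeeds with probability at least $4/5$. Let $m$ be a polynomial bound on its number of examples. This bound does not depend on $D$.

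For unknown $D$, choose $\zeta$ with $n\sqrt{2\zeta}=\varepsilon/(100m)$. From polynomially many classical examples, compute $\hat p_i\in[\zeta/2,1-\zeta/2]$ with $|\hat p_i-p_i|\le\zeta$ for all $i$, except with probability $1/20$. Run Learn as if the distribution were the corresponding product distribution $\hat D$.

Since $(\sqrt a-\sqrt b)^2\le|a-b|$, the one-qubit vectors $(\sqrt{1-p_i},\sqrt{p_i})$ and $(\sqrt{1-\hat p_i},\sqrt{\hat p_i})$ are within $\sqrt{2\zeta}$ of each other. So the quantum examples for $D$ and $\hat D$ are within $\varepsilon/(100m)$ of each other. Replacing one by the other in all $m$ copies changes the success probability by at most $1/100$. Also, the probabilities of any event under $D$ and $\hat D$ differ by at most $\varepsilon/100$.

The condition on the gates holds for all product distributions, so the first paragraph applies to $\hat D$. The error under $D$ is therefore at most $\varepsilon$ with probability at least $4/5-1/20-1/100>2/3$. ∎

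As usual, repeating the algorithm and testing its outputs on fresh examples lowers the failure probability to $\beta$, at a cost polynomial in $\log(1/\beta)$ and a constant factor in the error.

## 6 The rank of gates over different bases

**Lemma 8** *Let $g$ be a gate with $m$ inputs, and let $\xi>0$. Its $\xi$-rank is at most*

1. *$m+1$, if $g$ is symmetric;*
2. *$8/\xi+1$, if $g$ is a threshold gate with arbitrary real weights;*
3. *$2^{\lfloor m/2\rfloor}$, for every $g$;*
4. *$s$, if $g$ has a decision tree with $s$ leaves.*

*Proof:* Fix a set $S$ of inputs. In cases 1, 3 and 4 no approximation is needed. Use one product for each possible number of true inputs in $S$, for each assignment to the smaller side, or for each leaf, respectively.

In case 2, write $g=\operatorname{sign}(a+b)$, where $a$ is the weighted sum of the inputs in $S$ and $b$ depends on the other inputs. Sort the possible values of $a$. Divide them greedily into maximal runs, each of which is a single value or has probability at most $\xi/4$. Two consecutive runs have total probability greater than $\xi/4$, so there are at most $8/\xi+1$ runs.

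Obtain $\tilde g$ by replacing $a$ with a fixed member of its run. The rank of $\tilde g$ is at most the number of runs. For each value of $b$, the function $\operatorname{sign}(a+b)$ is nonconstant on at most one run. That run has more than one value, so its probability is at most $\xi/4$. Since $a$ and $b$ are independent, $\mathbf E(g-\tilde g)^2\le4\cdot\xi/4=\xi$. ∎

**Corollary 2.1** *Consider read-once formulas in which each gate is symmetric, or is a threshold gate with real weights, or has fan-in at most $k$, or has a decision tree with at most $s$ leaves. Under any product distribution, they can be learned to error $\varepsilon$ from quantum examples in time polynomial in $n$, $2^k$, $s$ and $1/\varepsilon$.*

*Proof:* By Lemma 8, Theorem 2 applies with $r=\max(\lceil512n/\varepsilon\rceil+1,\ 2^k,\ s)$. ∎

## 7 Classical examples and learnability

We record why Corollary 2.1 is not expected to hold for classical examples. The argument is a direct adaptation of [AR 16] and [DV 21], and we claim no novelty for it. It uses the following assumption from [DV 21], which asserts that local pseudorandom generators of every polynomial stretch exist.

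**Assumption:** For every constant $s>1$ there are a constant $k$ and a predicate $P$ on $k$ bits with the following property. Choose $z\in\{0,1\}^n$ and $n^s$ tuples $(i_1,\dots,i_k)$ of distinct indices, all uniformly and independently. No polynomial time algorithm that is given the tuples distinguishes the bits $P(z_{i_1},\dots,z_{i_k})$ from uniform bits with advantage greater than $1/3$.

**Theorem 3** *Under this assumption, depth-two read-once formulas with gates of fan-in at most $\log_2n$ cannot be learned in polynomial time from uniform classical examples. If the assumption holds against quantum algorithms, the conclusion holds for quantum learners that receive classical examples.*

*Proof:* Suppose a learner reaches error $1/10$ with probability $2/3$ in time $n^c$, where $c\ge1$. Take $s=c+1$ and the corresponding $k$ and $P$. Fix $k$ disjoint sets of $2^\ell$ indices each, where $n/(2k)<2^\ell\le n/k$. Keep a tuple if, for every $j$, its $j$th index lies in the $j$th set. A tuple is kept with probability at least $(2k)^{-k}$, so with probability $1-o(1)$ at least $n^c+n$ tuples are kept.

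A kept tuple is a uniform string of $k\ell$ bits. Pad it to length $n$ with random bits. Its pseudorandom label is $P$ applied to $k$ table lookups on disjoint blocks of $\ell$ variables. For large $n$, this is a formula of the stated kind.

Train on $n^c$ kept tuples, and accept if the hypothesis errs on fewer than a quarter of $n$ further ones. This test accepts pseudorandom labels with probability at least $2/3-o(1)$, and uniform labels with probability $o(1)$. That contradicts the assumption. ∎

## 8 Open Problems

Our hypothesis is the sign of an arithmetic circuit. Can the learner be made to output a read-once formula over the basis of the target?

Some gates, such as quadratic polynomials over GF(2), are learnable but have exponential rank. We do not know whether read-once formulas over such gates can be learned from quantum examples in polynomial time.

The exponents in Theorems 1 and 2 are large, and we have not tried to reduce them.
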